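# Connected Medians within the Exact Budget: A Constant Ratio for Bounded-Hop Access on Graphs Excluding a Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Budget Constrained Connected Median Problem* of Konjevod, Krumke and Marathe, each edge has a construction cost and an unrelated service length. One seeks a cheapest tree whose total service distance to the clients is within a budget. We study the case in which every client must reach the tree by a path of at most $t$ edges; $t=1$ means direct links.

For all fixed $t$ and $h$, we give a polynomial time constant-factor approximation that never exceeds the budget, on all graphs containing no subdivision of $K_h$. These include planar, minor-free and bounded-degree graphs. Under a standard complexity assumption, the theorem fails if either restriction is dropped. The proof also gives constant ratios for the Group Steiner Tree Problem, and for its quota and length-budgeted versions, whenever the groups satisfy a sparsity condition.

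## 1. Introduction and Overview

A communication network often has two layers: an expensive backbone tree, and short access connections that join the users to it. Konjevod, Krumke and Marathe [16] asked for the cheapest backbone whose total access cost is within a given budget. Their algorithm exceeds the budget by a factor $1+\epsilon$ and the optimum cost by a polylogarithmic factor. On trees they keep the budget and obtain an approximation scheme.

On which networks can one keep the budget and lose only a constant factor in cost? We answer this for access paths with a bounded number of links, a setting that includes the direct links of the motivating example in [16]. Among classes closed under subgraphs, and subject to a constructibility condition in the lower bound, the answer is those classes that exclude the subdivisions of some complete graph. The two edge weights may be arbitrary.

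The exact budget is the main difficulty. Filtering a linear program discards the service options that have small fractional value, and the savings from those options must then be recovered. A single long path may collect a small saving at each of many scales, and may pass the same client many times. We show that sparsity lets a dynamic program count distinct savings up to a constant factor, without remembering which ones it has collected.

Section 2 defines the problem, and Section 3 states the results and discusses earlier work. Section 4 contains the hardness results. Section 5 develops two algorithms for sparse families of groups, and Section 6 combines them to prove the main theorem.

## 2. Problem Definition and Preliminaries

Throughout, $G=(V,E)$ is a connected undirected graph on $n$ vertices with nonnegative integer edge weights $c$ and $d$. We write $c(u,v)$ for the shortest-path distance under $c$. The words *distance*, *diameter* and *length* refer to $c$ unless stated otherwise. Let $d_t(v,u)$ be the least $d$-length of a walk from $v$ to $u$ with at most $t$ edges, or $\infty$ if there is none.

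**Definition 1 ($t$-BCCMED).** Given $G$, $c$, $d$, a set $U\subseteq V$ of clients and an integer budget $B$, find a subtree $T$ of minimum cost $c(T)$ subject to
$$\sum_{v\in U}\min_{u\in T}d_t(v,u)\le B.$$

The problem of [16] has no hop limit, that is, $t=n-1$. The client set $U$ is as in Section 5 of that paper. An algorithm has *performance* $(\alpha,\beta)$ if its tree has service distance at most $\alpha B$ and cost at most $\beta\,\mathrm{OPT}$.

**Definition 2 (Sparse family).** Let $\Delta\ge1$ be an integer. An indexed family of vertex sets, called *groups*, is *$\Delta$-sparse* if the following holds. For any pairwise disjoint connected sets $X_1,\dots,X_m\subseteq V$ and any $g$ of the groups, at most $\Delta(m+g)$ pairs $(X_i,A)$ have $X_i\cap A\neq\emptyset$.

Sparsity survives deleting groups, shrinking groups and passing to subgraphs. Groups of size at most $\Delta$ are $\Delta$-sparse in any graph. Groups lying on distinct faces of a plane graph are $2$-sparse whatever their sizes, because the intersecting pairs form a bipartite planar graph.

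Throughout the paper we put $k:=2\Delta$.

**Lemma 3.** *Suppose that each of $m$ disjoint connected sets meets at least $k$ out of $g$ given groups of a $\Delta$-sparse family. Then there are at most $kg$ intersecting pairs, and $m\le g$.*

*Proof.* The number $\iota$ of pairs satisfies $km\le\iota\le\Delta m+\Delta g\le\iota/2+\Delta g$. Hence $km\le\iota\le kg$. ∎

Given radii $R(v)\ge0$, an *$R$-net* is built by scanning the vertices in nondecreasing order of radius. A vertex $v$ becomes a *center* unless an earlier center is within distance $4R(v)$. Thus every vertex $v$ has a center within $4R(v)$, and distinct centers satisfy
$$c(o,o')>4\max\{R(o),R(o')\}.\tag{1}$$

We use the following known results.

* **(F1)** If $z\in\mathbb R_{\ge0}^E$ gives capacity at least $1$ to every cut separating two terminals, then a minimum spanning tree of the terminals in the shortest-path metric costs at most $2\,c\cdot z$ [10].
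* **(F2)** Given vertex prizes, a root and a length bound, one can find in polynomial time a walk from the root, within the bound, that collects at least $1/5$ of the best possible prize [2]. (The factor $5$ leaves room for rounding the prizes.)
* **(F3)** A graph of average degree at least $4K$ has a $K$-connected subgraph [17]. In a $10q$-connected graph, any $q$ disjoint pairs of vertices can be joined by $q$ disjoint paths [22].
* **(F4)** For all $h,t$ there is a constant $W$ with the following property. If $G$ has no subdivision of $K_h$, its vertices can be ordered in polynomial time so that every vertex lies in at most $W$ of the sets
$$C_w:=\{u:\ \text{some $w$–$u$ path with at most $t$ edges has $w$ as its smallest vertex}\}.$$
This is the bound on weak coloring numbers in classes of bounded expansion [8, 20, 23].

## 3. Summary of Results and Related Work

Our results for connected medians are the following.

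1. For all fixed $h$ and $t$, there is a deterministic polynomial time algorithm with performance $(1,O_{h,t}(1))$ for $t$-BCCMED on graphs with no subdivision of $K_h$ (Theorem 13).
2. Suppose $\mathrm{NP}\not\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. Then no constant performance $(\alpha,\beta)$ is possible on a subgraph-closed class in which subdivisions of all complete graphs can be constructed efficiently. Without the hop limit, none is possible even at maximum degree three (Theorem 5).

For a $\Delta$-sparse family of groups in an arbitrary graph we prove the following.

3. The cut relaxation of the Group Steiner Tree Problem can be rounded within a factor $O(\Delta)$ (Theorem 7).
4. The quota version and the unrooted length-budgeted version have $O(\Delta^4)$-approximations, in polynomial time for fixed $\Delta$ (Corollary 14).

We have not optimized the constants, and those in Theorem 13 are very large.

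### 3.1. Relationship to the Group Steiner Tree Problem

The Group Steiner Tree Problem (GST) asks for a cheapest tree meeting each of $q$ given groups. Both [16] and the work of Ravi and Salman on the Traveling Purchaser Problem [21] reduce to it by filtering. Recent algorithms reach ratios $O(\log^{1+\epsilon}n\log q)$ [5] and $O(\log^2q)$ [24]. For arbitrary groups this is nearly optimal even on trees [12], so a constant ratio requires a restriction on the groups.

The closest earlier results concern groups on the faces of a plane graph. Demaine, Hajiaghayi and Klein [6] gave an $O(\log n\,\mathrm{polyloglog}\,n)$-approximation, and Bateni, Demaine, Hajiaghayi and Marx [1] gave an approximation scheme. Both require that *every* group be met, and in that planar case [1] has a better ratio than ours. Versions with budgets or prizes can be handled through planar directed Steiner tree algorithms, with logarithmic losses [4, 9].

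We know of no earlier constant ratio for the quota version with face groups, or for $1$-BCCMED on planar graphs under an exact budget.

### 3.2. Related Work

Khuller, Purohit and Sarpatwar [15] treat budgeted and partial connected domination with unit costs. Excluded subdivisions are used in [25] to obtain polylogarithmic ratios for node-weighted GST with arbitrary groups.

Several of our tools are borrowed:

* Nets with varying radii follow Mettu and Plaxton [19].
* The first step of Theorem 7 is the usual ball-connecting argument of service-constrained design [18, 21].
* Treating large and small fractional coverage separately is standard for partial covering [13], and rounding inside the ellipsoid method goes back to [3].
* The tour decomposition in Lemma 10 is inspired by the monotone and wiggly segments of Blum et al. [2], and by multiscale decompositions of curves following Jones [14].

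The new ingredients are the anchors of Lemma 6, the rods of Section 5.3, and their joint analysis.

## 4. Hardness Results

**Theorem 4 (Halperin and Krauthgamer [12]).** *Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, GST has no polynomial time $\log^{2-\epsilon}n$-approximation for any $\epsilon>0$, where $n$ is the input size.*

Call a class of graphs *rich* if it is closed under subgraphs and a subdivision of $K_h$ belonging to it can be constructed in time polynomial in $h$.

**Theorem 5.** *Under the same assumption, for any $\alpha\ge1$ and $\epsilon>0$, no polynomial time algorithm has performance $(\alpha,\log^{2-\epsilon}n)$*

*(i) for $t$-BCCMED on a rich class, for any fixed $t\ge1$;*

*(ii) for the problem without a hop limit on graphs of maximum degree three.*

*Proof.* Take a GST instance on a connected graph $G_0$ with groups $A_1,\dots,A_q$, where $q\ge2$. For each $i$, add a client $a_i$ and join it to every vertex of $A_i$ by a separate path of two edges. Let $G$ be a subdivision of the result that belongs to the class.

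A path replacing an edge of $G_0$ carries that edge's cost on one of its edges. The edges incident with clients have $d=0$ and the prohibitive cost $n^2(1+c(G_0))$. All remaining costs are $0$, and all remaining edges have $d=1$. Put $B=0$, so that $\alpha$ is irrelevant.

A tree is feasible exactly if, for each $i$, it contains $a_i$ or a neighbor of $a_i$. A group Steiner tree extends to such a tree at no cost. Conversely, a feasible tree without prohibitive edges contains no client, because $q\ge2$. It therefore reaches a neighbor of each $a_i$ through a vertex of $A_i$, and pruning it gives a group Steiner tree of no greater cost. Since $G$ has polynomial size, (i) follows.

For (ii), replace every vertex of $G$ by a path with $c=d=0$, with one path vertex for each incident edge. ∎

## 5. Approximation Algorithms for Sparse Groups

In this section $G$ is arbitrary and all groups are nonempty.

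### 5.1. Anchors

A group may be large and widely scattered. We first represent it by a few points.

**Lemma 6.** *Given a $\Delta$-sparse family, one can assign to each group $A$, in polynomial time, between $1$ and $k$ vertices called its* anchors, *with the following property. Let $\rho_A(u)$ be the distance from $u$ to the nearest anchor of $A$. Then for every vertex set $Y$ of diameter at most $\ell$, fewer than $k$ groups $A$ contain a vertex $u\in Y$ with $\rho_A(u)>4\ell$.*

*Proof.* We remove the groups one at a time. While at least $k$ remain, let $R(v)$ be the least radius at which the closed ball about $v$ meets $k$ remaining groups, and take an $R$-net. A shortest-path forest rooted at the centers partitions $V$ into connected cells, with each vertex in the cell of a nearest center.

By (1), the cell of a center $o$ contains the ball of radius $R(o)$ about $o$, so it meets at least $k$ remaining groups. By Lemma 3, some remaining group $A$ meets at most $k$ cells. Make their centers the anchors of $A$, and remove $A$. Then $\rho_A(u)\le4R(u)$ for all $u\in A$. When fewer than $k$ groups remain, give each one arbitrary anchor.

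Suppose that $k$ groups have a vertex in $Y$ as in the statement. Let $A$ be the first of them to be removed, and let $u$ be its vertex. At that moment all $k$ were present, so $R(u)\le\ell$. Hence $\rho_A(u)\le4\ell$, a contradiction. ∎

### 5.2. Meeting All Groups

Fix a root $r$ and capacities $z\ge0$ on the edges. Let $\lambda(S)$ be the maximum flow from $r$ to the set $S$, with $\lambda(S)=\infty$ if $r\in S$. This function is monotone and subadditive.

**Theorem 7.** *If $\lambda(A)\ge1$ for every group of a $\Delta$-sparse family, one can find in polynomial time a tree that contains $r$, meets every group, and costs at most $216\Delta\,(c\cdot z)$.*

*Proof.* Let $R(v)$ be the least radius at which the closed ball about $v$ has $\lambda\ge1/(2k)$. Take an $R$-net, scanning $r$ first. By (1), the balls of radius $R(o)$ about the centers are disjoint, and the distance between two of them is at least half the distance between their centers.

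Contract these balls and apply (F1) to $2kz$. The balls can be connected by ball-to-ball paths of total length at most $4k\,(c\cdot z)$. So a minimum spanning tree of the centers yields a tree $T_0\ni r$ of cost at most $8k\,(c\cdot z)$.

Let $s(v)$ be the distance from $v$ to the vertex set of $T_0$. Since $s(v)\le4R(v)$,
$$\lambda\big(\{u: c(u,v)<s(v)/4\}\big)<\frac1{2k}\qquad(v\in V).\tag{2}$$

The algorithm joins each group $A$ to $T_0$ by a shortest path, of length $s_A:=\min_{u\in A}s(u)$. It remains to show that $\sum_A s_A\le100k\,(c\cdot z)$.

Take anchors as in Lemma 6. For a group with $s_A>0$, put
$$A':=\{u\in A:\rho_A(u)\ge s(u)/5\}.$$
If $u\in A\setminus A'$ has nearest anchor $a$, then $s(a)\ge s(u)-c(u,a)>4c(u,a)$. Applying (2) to the at most $k$ anchors gives $\lambda(A\setminus A')<1/2$. Hence $\lambda(A')\ge1/2$.

View each edge $e$ as a segment of length $c(e)$ and density $z_e$, so that the total volume is $c\cdot z$. The *zone* of $A$ consists of the points within $s(u)/50$ of some $u\in A'$. Every path from $r$ to $A'$ has length at least $s_A/50$ inside the zone. So the zone has volume at least $s_A/100$.

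Suppose that a point $x$ lies in the zone of $A$ because of $u$. Then $49s(u)/50\le s(x)\le51s(u)/50$. In particular $s(x)>0$, and
$$c(x,u)\le\frac{s(x)}{49},\qquad \rho_A(u)\ge\frac{10\,s(x)}{51}>4\cdot\frac{2\,s(x)}{49}.$$
By Lemma 6 with $\ell=2s(x)/49$, the point $x$ lies in fewer than $k$ zones. Summing the volumes gives the claim. The total cost is at most $108k\,(c\cdot z)$. ∎

The linear dependence on $\Delta$ is necessary. Groups of size $\Delta\ge3$ on a star encode vertex cover in $\Delta$-uniform hypergraphs, which is NP-hard to approximate within $\Delta-1-\epsilon$ [7].

### 5.3. Collecting Prizes

Let $\mathcal A_0,\dots,\mathcal A_J$ be families of groups, each of which is $\Delta$-sparse. Their union need not be sparse. A group in $\mathcal A_j$ has *class* $j$ and *prize* $2^j$. Let $\pi(T)$ be the total prize of the groups met by $T$.

**Theorem 8.** *Given $r$ and $L>0$, one can find, in polynomial time for fixed $\Delta$, a tree $T\ni r$ of cost $O(k^3L)$ such that $\pi(T)\ge\pi(T^*)/(20k)$ for every tree $T^*\ni r$ of cost at most $L$.*

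The proof occupies the rest of this section. Delete the vertices farther than $L$ from $r$, and discard groups that become empty. All distances are now at most $2L$.

Fix a best tree $T^*$; we may assume $\pi(T^*)>0$. By trying all powers of two, we may also assume that we know $P$ with $P\le\pi(T^*)<2P$. Put
$$\mu:=\frac{P}{5000\,k^2L}.$$

Apply Lemma 6 to each class separately. A *touch* is a pair $(A,u)$ with $u\in A$. It is located at $u$ and has the class and prize of $A$. Its *reach* is $\rho_A(u)$. Its *label* is $(A,a)$, where $a$ is a fixed nearest anchor of $A$ to $u$, and the label also has the prize of $A$. Each group has at most $k$ labels. Two touches with the same label and reach at most $\ell$ are within distance $2\ell$.

**Rods.** Fix a base vertex $b$ and let $f:=c(b,\cdot)$. A *window* is an interval $\Omega\subseteq\mathbb R$, possibly empty. A *$j$-block in $\Omega$* is a set of $k$ touches of distinct groups of class $j$, all located in one component of the induced subgraph $G[f^{-1}(\Omega)]$.

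A *$(j,\Omega)$-rod* is a sequence of vertices together with a collection of blocks. Every two-term sequence $(u,v)$, where $u=v$ is allowed, is a $(-1,\Omega)$-rod with no blocks. For $j\ge0$ there are three rules. In each concatenation, the last vertex of one rod is the first vertex of the next.

* **(R1)** A $(j-1,\Omega)$-rod is a $(j,\Omega)$-rod.
* **(R2)** Split $\Omega$ into two windows $\Omega',\Omega''$, each containing a value of $f$. A $(j,\Omega')$-rod followed by a $(j,\Omega'')$-rod is a $(j,\Omega)$-rod.
* **(R3)** Split $\Omega$ into consecutive windows $\Omega_0,\dots,\Omega_k$, and concatenate a $(j-1,\Omega_i)$-rod for each $i$. If the $k$ junctions are the locations of a $j$-block in $\Omega$, then the result, with this block added, is a $(j,\Omega)$-rod.

A *rod* is a $(J,\mathbb R)$-rod for some base vertex. Its *length* $\operatorname{len}$ is the sum of the distances between consecutive vertices. Its *value* $\operatorname{val}$ counts $2^j$ for each $j$-block. We also regard a single touch as a rod, of length $0$ and of value equal to its prize.

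**Lemma 9.** *(i) The distinct labels occurring in a rod have total prize at least its value.*

*(ii) Given a set of allowed touches, a rod maximizing $\operatorname{val}-(\mu/k)\operatorname{len}$ can be found in polynomial time for fixed $\Delta$.*

*Proof.* (i) By induction on the rules, the blocks of one class lie in pairwise disjoint windows. Their components are therefore disjoint connected sets, and each meets $k$ of the groups of that class that occur in the rod. By Lemma 3, there are at least as many such groups as blocks. Distinct groups have distinct labels.

(ii) Try every base vertex. A window matters only through the values of $f$ it contains, so there are $O(n^2)$ different windows. Tabulate the optimum for every $j$, every window and every pair of end vertices. Fill the table in increasing order of $j$, and then of the number of values in the window. Rule (R3) requires enumerating $k$ touches and $k$ cut positions. ∎

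**Selecting rods.** Initially all labels are *live*. We run one phase for each number $\ell$ that occurs as a reach, in *decreasing* order. In phase $\ell$, the allowed touches are those with a live label and reach at most $\ell$. As long as they admit a rod $\sigma$ with
$$\operatorname{val}(\sigma)>\mu\ell+\frac\mu k\operatorname{len}(\sigma),$$
we select one and kill all its labels. Every selection kills a label, so the process takes polynomial time.

Let $q(\sigma)$ be the total prize of the labels killed by $\sigma$, and let $\ell(\sigma)$ be its phase. By Lemma 9(i) and $k\ge2$,
$$2\ell(\sigma)+\operatorname{len}(\sigma)\le\frac k\mu\,q(\sigma).\tag{3}$$

For each group met by $T^*$, fix one touch located on $T^*$. Call it *compensated* if its label is killed in a phase $\ell$ that is at least its reach. A compensated touch is within $2\ell(\sigma)$ of the rod $\sigma$ that killed its label.

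**Lemma 10.** *The uncompensated touches have total prize at most $2500k^2\mu L=P/2$.*

*Proof.* In this proof, "touch" means one of the fixed uncompensated touches. Its label is live at the end of every phase that is at least its reach. The stopping rule of the phases and Lemma 6 give three facts.

* **(a)** A touch of reach $\rho$ has prize at most $\mu\rho$. In particular $\rho>0$.
* **(b)** A set of diameter at most $\ell$ contains fewer than $k$ touches of each class with reach greater than $4\ell$.
* **(c)** A rod whose touches have reach at most $\ell$ satisfies $\operatorname{val}\le\mu\ell+(\mu/k)\operatorname{len}$.

We also use the following geometric sum: touches of prize at most $x$, at most $k$ per class, have total prize at most $2kx$. If $T^*$ is a single vertex, (a) and (b) now give the bound $4k\mu L$.

Otherwise take a closed walk that traverses each edge of $T^*$ twice. It has length at most $2L$. Attach each touch to one step of the walk that starts at its location.

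*Step 1: decomposing the walk.* For a nonempty subwalk $I$, let $D(I)$ be the largest distance from its first vertex to one of its vertices. Call $I$ *terminal* if it is a single step or $D(I)=0$.

For nonterminal $I$, let $f$ be the distance from its first vertex. The *head* of $I$ runs up to the first vertex with $f=D(I)$. The rest, if nonempty, is the *tail*. The *gain* of a subwalk is $f$ at its end minus $f$ at its start. A subwalk $I'$ is *steep* if $D(I')\ge2\operatorname{gain}(I')$.

Partition the head into single steps. As long as two or more consecutive parts have a steep union, merge them. The head itself is not steep, because its gain is $D(I)>0$. Hence the final parts and the tail are proper subwalks of $I$. They are the *children* of $I$. Starting from the whole walk, this defines a finite tree of subwalks.

For nonterminal $I$, the gains of the parts sum to $D(I)$. A single-step part gains at most its length, and any other part $I'$ gains at most $D(I')/2$. Each step is a single-step part at most once in the whole tree. Therefore
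$$\sum_{I\text{ nonterminal}}D(I)\le2L+\frac12\sum_{I\text{ nonterminal}}D(I).$$
The terminal subwalks share no steps, so we obtain
$$\sum_{I\text{ nonterminal}}D(I)\le4L,\qquad\sum_{I\text{ terminal}}D(I)\le2L.\tag{4}$$

*Step 2: assigning the touches.* Follow a touch of reach $\rho$ down this tree, and stop at the first subwalk $I'$ with $\rho>8D(I')$. By (b), each subwalk stops fewer than $k$ touches per class.

Touches stopped at the root have prize at most $2\mu L$ by (a), so they contribute at most $4k\mu L$.

A touch that is never stopped ends in a terminal $I'$ with $0<\rho\le8D(I')$, which must be a single step. All touches of that step have the same location. By (a), and by (b) with $\ell=0$, those never stopped contribute at most $16k\mu D(I')$. By (4), this is at most $32k\mu L$ over all steps.

Assign every other touch to the parent of the subwalk that stops it. We claim that the touches assigned to $I$ have total prize at most $556k^2\mu D(I)$. By (4) this proves the lemma, since $2224k^2+36k\le2500k^2$.

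Fix $I$ and write $D=D(I)$. Its assigned touches have reach at most $8D$ and prize at most $8\mu D$. Those in the tail contribute at most $16k\mu D$. From now on we consider only those in the head.

*Step 3: forming blocks.* Group the parts of the head into consecutive *segments* of two or three parts each. If there is only one part, it is the only segment. A segment contains at most $3k$ touches per class, and no union of one or more consecutive segments is steep.

Let segment $i$ run from $x_{i-1}$ to $x_i$, and put $f_i=f(x_i)$. The gains $g_i=f_i-f_{i-1}$ are positive and sum to $D$. For $a<b$,
$$\text{every vertex of segments }a+1,\dots,b\text{ is within }2(f_b-f_a)\text{ of }x_a.\tag{5}$$
The *position* of a touch in segment $i$ is $f_{i-1}$.

For class $j$, put $\tau_j=2^j/(100\mu)$. Call segment $i$ *long* for this class if $g_i>\tau_j$, and *short* otherwise. The numbers $n_j$ of long segments satisfy
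$$\sum_j2^jn_j\le\sum_i200\mu g_i=200\mu D.\tag{6}$$

List the class-$j$ touches in short segments in the order of the walk. Cut the list into batches of $k$, leaving fewer than $k$ over.

The first and last positions in a batch differ by more than $4\tau_j$. Otherwise (5) would place its $k$ touches within $10\tau_j$ of one vertex, and so in a set of diameter at most $20\tau_j$. Their reaches are at least $100\tau_j$ by (a), which contradicts (b).

A *candidate* is an odd-numbered batch with no long segment between its first and last touch. Its *span* is the closed interval from its first position minus $2\tau_j$ to its last position plus $2\tau_j$. Spans of the same class are disjoint, because a whole batch lies between any two candidates. By (5), $f$ stays inside the span along the walk from the first touch of the candidate to the last. So a candidate is a $j$-block in every window that contains its span.

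Let $m_j$ be the number of candidates of class $j$, and let $M=\sum_j2^jm_j$. A long segment spoils at most one batch. Hence the head contains at most $2k(m_j+n_j)+k+3kn_j$ touches of class $j$. Sum over the classes with $2^j\le8\mu D$, use (6), and add the tail. The prize assigned to $I$ is at most
$$2kM+1032\,k\mu D.\tag{7}$$

*Step 4: assembling a rod.* Take the first vertex of $I$ as the base. Begin with the single window $\mathbb R$, and treat the classes from $J$ down to $0$.

In each current window, *use* all candidates of the current class whose spans it contains. Cut the window once between any two consecutive such spans, as in (R2). Then cut at the $k$ positions of each used candidate, as in (R3). If the window contains no such span, apply (R1).

This produces a rod that starts at $x_0$ and visits the touches of the used candidates in nondecreasing order of position. Where (R2) needs a junction, and at the end of the rod, we repeat the preceding vertex.

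An unused candidate has in its span a cut made for a higher class. A used candidate of class $j$ accounts for at most $k+1$ cuts. Each cut lies in at most one span of each lower class, and $\sum_{j'<j}2^{j'}<2^j$. Hence
$$M\le(k+2)\operatorname{val}.$$

By (5), a used touch of class $j$ in segment $i$ is within $2\tau_j$ of $x_{i-1}$. Also $c(x_a,x_b)\le2(f_b-f_a)$ for $a<b$. Each block has $k$ touches, so
$$\operatorname{len}\le2D+\frac{k\operatorname{val}}{25\mu}.$$
Now (c) with $\ell=8D$ gives $\operatorname{val}\le9\mu D+\operatorname{val}/25$, and so $\operatorname{val}\le10\mu D$. Thus (7) is at most
$$\big(20k(k+2)+1032k\big)\mu D\le556k^2\mu D,$$
as claimed. ∎

*Proof of Theorem 8.* Put $\Lambda:=kP/\mu=5000k^3L$.

Suppose first that some selected rod has $q(\sigma)\ge P/2$. By (3), its vertex sequence can be cut into at most $q(\sigma)/P+1$ consecutive pieces, each of length at most $\Lambda$. One piece carries distinct labels of total prize at least $P/3$. Join that piece to $r$ at cost at most $L$.

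Otherwise every selected rod has $q(\sigma)<P/2$. Place a prize $q(\sigma)$ at the first vertex of each. By Lemma 10, the rods that killed the labels of compensated touches have total $q$ at least $P/2$. So some of them have total $q$ between $P/2$ and $P$. By (3), $T^*$ can be extended to their first vertices at extra cost at most $\Lambda$. Hence some walk from $r$ of length at most $2(L+\Lambda)$ collects at least $P/2$.

By (F2), we find a walk within this length that collects at least $P/10$. Among the rods whose prizes it collects, choose some with total $q$ between $P/10$ and $P$, and add them to the walk. By (3), this costs at most $\Lambda$.

In both cases we have a connected subgraph containing $r$, of cost at most $2L+3\Lambda$, that visits touches with distinct labels of total prize at least $P/10$. Each group has at most $k$ labels. So a spanning tree $T$ of this subgraph satisfies $\pi(T)\ge P/(10k)\ge\pi(T^*)/(20k)$.

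The cost bound does not depend on $P$. We therefore discard the guesses for which the construction fails and return the best remaining tree. ∎

## 6. Approximation Algorithm on Graphs Excluding a Subdivision

We first solve an abstract budget problem. A *chain* is a nested sequence of nonempty vertex sets. A *$(\Delta,N)$-system* consists of:

* a collection of chains, such that every family with at most one member from each chain is $\Delta$-sparse;
* a list of *targets* $S$, each given as a union of at most $N$ chain members, with integer penalties $p(S)\ge0$.

A tree is *feasible* if the targets it misses have total penalty at most $B$.

**Theorem 11.** *Given a $(\Delta,N)$-system that has a feasible tree, one can find a feasible tree of cost $O(N\Delta^4)\,\mathrm{OPT}$, in polynomial time for fixed $\Delta$.*

*Proof.* We can test whether $\mathrm{OPT}=0$ by examining the components formed by the edges of cost zero. Otherwise, by trying all roots and all powers of two, assume that $r$ lies in an optimal tree and that $\mathrm{OPT}\le L<2\,\mathrm{OPT}$. Consider the following constraints on variables $z_e,y_S\in[0,1]$:
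$$c\cdot z\le L,\qquad\sum_Sp(S)(1-y_S)\le B,\qquad z(\delta(X))\ge y_S\quad(S\subseteq X\subseteq V\setminus\{r\}).\tag{8}$$
Here $\delta(X)$ is the set of edges leaving $X$. These constraints can be separated by minimum cut computations, and they hold for the incidence vector of the optimal tree.

Given a solution $(z,y)$ of (8), we will find either the desired tree or a violated inequality that is valid for this incidence vector.

*Targets with $y_S\ge1/2$.* By subadditivity, each such target contains a chain member with $\lambda\ge1/(2N)$. From each chain take the smallest member with $\lambda\ge1/(2N)$, if there is one. Apply Theorem 7 to this family with capacities $2Nz$. The resulting tree $T$ costs $O(N\Delta L)$ and meets all these targets.

*Targets with $y_S<1/2$.* Call these targets *low*, and put $\Gamma:=\sum_{S\text{ low}}p(S)y_S$. Suppose that the low targets met by $T$ have total penalty less than $\Gamma$. Then the set $\mathcal M$ of low targets missed by $T$ satisfies
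$$\sum_{S\in\mathcal M}p(S)y_S>\Gamma/2.\tag{9}$$
Write $p_{\mathcal M}(T')$ for the total penalty of the targets in $\mathcal M$ that a tree $T'$ meets.

Give each chain member a weight, equal to the total penalty of the targets in $\mathcal M$ that list it. For each chain and each $j\ge0$, put into $\mathcal A_j$ the last member such that it and the later (larger) members have total weight at least $2^j$, if there is one. Each $\mathcal A_j$ is $\Delta$-sparse.

A tree that meets members of total weight $\omega$ in a chain meets that chain's class-$j$ group exactly when $2^j\le\omega$. So it earns a prize between $\omega$ and $2\omega$ from the chain. Consequently $p_{\mathcal M}\le\pi\le2Np_{\mathcal M}$.

Put $\kappa:=40kN$. Theorem 8 gives a tree $T'\ni r$ of cost $O(k^3L)$ such that the optimal incidence vector satisfies
$$\sum_{S\in\mathcal M}p(S)y_S\le\kappa\,p_{\mathcal M}(T').\tag{10}$$
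If the current $y$ violates (10), we return this inequality. Otherwise $p_{\mathcal M}(T')>\Gamma/(2\kappa)$ by (9). We then replace $T$ by a spanning tree of $T\cup T'$ and repeat.

After at most $2\kappa$ rounds, the low targets met by $T$ have total penalty at least $\Gamma$. The missed penalty is then at most
$$\sum_{S\text{ low}}p(S)-\Gamma=\sum_{S\text{ low}}p(S)(1-y_S)\le B,$$
and the cost is $O(N\Delta^4L)$.

Finally, consider the polytope defined by (8) and by one inequality (10) for each set $\mathcal M$ of targets. It is nonempty, and each of its inequalities has polynomial encoding length. Run the ellipsoid method [11] with the procedure above as its separation oracle. Since the polytope is nonempty, within polynomially many calls the oracle fails to return a violated inequality. That call produces the tree. ∎

It remains to express the service constraint as such a system. This is the only place where the excluded subdivision and the hop limit are used.

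**Lemma 12.** *For all $h\ge2$ and $t\ge1$ there is a $\Delta_0$ such that, if $G$ has no subdivision of $K_h$, the family $(C_w)_{w\in V}$ of (F4) is $\Delta_0$-sparse.*

*Proof.* Each $G[C_w]$ has a spanning tree of depth at most $t$ rooted at $w$. Fix disjoint connected sets $X_1,\dots,X_m$, called *cells*, and $g$ vertices $w$, called *hubs*.

At most $g$ pairs $(w,X)$ have $w\in X$. For every other pair with $C_w\cap X\ne\emptyset$, take the tree path from $w$ to a vertex of $X$ of least depth. Let $Q(w,X)$ be this path without its last vertex. It has at most $t$ vertices and avoids $X$.

Keep each cell and each hub independently with probability $1/2$. Call such a pair *clean* if both $w$ and $X$ are kept, and $Q(w,X)$ meets neither a kept cell nor the set $C_{w'}$ of another kept hub. The path $Q(w,X)$ meets at most $t$ cells and at most $tW$ sets $C_{w'}$. So the pair is clean with probability at least $2^{-(2+t+tW)}$.

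Let $F$ be the bipartite graph of clean pairs. For a hub $w$ in a clean pair, let $Y_w$ be the union of its clean paths $Q(w,X)$. The sets $Y_w$ and the kept cells are pairwise disjoint and connected. Every edge of $F$ corresponds to an edge of $G$ between the two sets concerned.

Put $K=6h^{2t}$. We claim that $F$ has at most $2K(m+g)$ edges. Otherwise, by (F3), it has a $K$-connected subgraph $F'$. This subgraph is bipartite with minimum degree at least $K$, so we can choose $h$ hubs $w_1,\dots,w_h$ in it.

The tree paths from $w_i$ to its neighboring cells in $F'$ form a tree of depth at most $t$ with more than $h^{2t}$ leaves. Some vertex $b_i$ of this tree has more than $h^2$ children. Thus $b_i$ has $h^2$ paths through $Y_{w_i}$ to distinct cells of $F'$, disjoint except at $b_i$. Greedily keep $h-1$ of these paths for each $i$, so that all $h(h-1)$ end cells are distinct.

The graph $F'-\{w_1,\dots,w_h\}$ is $5h^2$-connected. By (F3), it contains disjoint paths joining the end cells in pairs, one pair for each edge of $K_h$. These paths lift to disjoint paths in $G$. They complete a subdivision of $K_h$ with branch vertices $b_1,\dots,b_h$, a contradiction.

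Taking expectations, the number of intersecting pairs is at most $g+2^{3+t+tW}K(m+g)$. ∎

**Theorem 13.** *For all fixed $h$ and $t$ there are a constant $\beta(h,t)$ and a deterministic polynomial time algorithm with performance $(1,\beta(h,t))$ for $t$-BCCMED on graphs with no subdivision of $K_h$.*

*Proof.* Compute the order of (F4). For each vertex $w$ and each $0\le i\le t$, the nonempty sets
$$C_{w,i}(x):=\{u\in C_w:d_i(w,u)\le x\}$$
form a chain as $x$ grows. There are $t+1$ chains inside each $C_w$. By Lemma 12, a family with at most one member from each chain is $(t+1)\Delta_0$-sparse.

For a client $v$ and a finite $x$, let $S(v,x):=\{u:d_t(v,u)\le x\}$. Then
$$S(v,x)=\bigcup_{w:\,v\in C_w}\ \bigcup_{i=0}^tC_{w,i}\big(x-d_{t-i}(v,w)\big).$$
The inclusion $\supseteq$ follows by concatenating walks. For $\subseteq$, take a path that attains $d_t(v,u)$ and split it at its smallest vertex $w$. Both ends of the path lie in $C_w$. So $S(v,x)$ is a union of at most $W(t+1)$ chain members.

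Let $0=x_0<\dots<x_s$ be the finite values of $d_t(v,\cdot)$. Make $S(v,x_i)$ a target, with penalty $x_{i+1}-x_i$ for $i<s$ and penalty $B+1$ for $i=s$. The targets of $v$ that a tree $T$ misses have total penalty $\min_{u\in T}d_t(v,u)$ if this is finite, and more than $B$ otherwise.

Hence the feasible trees of this $\big((t+1)\Delta_0,\,W(t+1)\big)$-system are exactly the feasible trees of $t$-BCCMED. Theorem 11 completes the proof. ∎

The same proof allows each client its own nondecreasing, nonnegative integer cost as a function of its $t$-hop service distance: use the increments of that function as penalties. This covers client weights, squared distances and penalties for unserved clients.

**Corollary 14.** *For a $\Delta$-sparse family with positive integer prizes, the following problems have $O(\Delta^4)$-approximations, in polynomial time for fixed $\Delta$:*

*(i) find a cheapest tree that meets groups of total prize at least a given quota;*

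*(ii) find a tree of cost at most a given $L>0$, with no prescribed root, that meets groups of maximum total prize.*

*In particular, both have constant ratios for groups on distinct faces of a plane graph.*

*Proof.* For (i), apply Theorem 11 with one-member chains, $N=1$, and $B$ equal to the total prize minus the quota.

For (ii), round the prizes down to powers of two and apply Theorem 8 with every root. Double the best tree, and cut the vertex sequence of the resulting tour into $O(\Delta^3)$ subwalks of length at most $L$. The best subwalk collects an $\Omega(\Delta^{-4})$ fraction of the optimum. ∎

By Theorem 5(ii), the hop limit cannot be removed from Theorem 13 under the stated complexity assumption. That reduction does not apply to planar or minor-free graphs. Whether those admit a constant ratio with an exact budget and no hop limit is not settled here.
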